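# EXACT SAMPLING OF WEAKLY COUPLED SINE-GORDON FIELDS AND BRIDGES FOR β < 6π

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-space MCMC methods owe their robustness under mesh refinement to the target having a density with respect to a Gaussian reference law. We study two-dimensional targets for which this property can fail in the limit: the massive free field perturbed by a renormalised trigonometric potential, the main example being the sine-Gordon model with $\beta<6\pi$. For small coupling we construct an algorithm that returns an *exact* sample on a torus of $N$ sites in an expected $O(N\log^2N)$ real-arithmetic operations. Both the constant and the admissible coupling are independent of the mesh and of the size of the domain. Any coupling is allowed on a domain of bounded size. The potential may vary arbitrarily from site to site. With the natural renormalisation near the boundary, the field may also be pinned to arbitrary profiles at the two ends of a cylinder. For comparison, we show that at small coupling and $4\pi<\beta<6\pi$ the preconditioned Crank–Nicolson sampler degenerates under mesh refinement. For $6\pi<\beta<8\pi$ we show that there are site-dependent phases for which the target itself diverges.

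*Keywords:* Exact Simulation; Gaussian Measure; Singular Target; Sine-Gordon Model; Mesh Independence; Mayer Expansion

AMS Subject Classification: 65C05, 60G60, 81T08

## 1. Introduction

This paper is about simulating random fields whose law, as the mesh is refined, becomes singular with respect to the Gaussian measure used to define it.

Our starting point is the work of Beskos, Roberts, Stuart and Voss [7]. They write a diffusion bridge as a Gaussian bridge reweighted by $\exp\{-\int\Psi(x(u))\,du\}$, and show that Crank–Nicolson proposals give Metropolis algorithms which remain well defined on pathspace. The preconditioned version, now called pCN [11], has a mesh-independent spectral gap under suitable conditions [15]. All of this rests on the existence of the density. If the parameter $u$ is two-dimensional, the same formula must be renormalised, and the density can be lost even when $\Psi$ is a cosine. We ask whether sampling can still be insensitive to the mesh, and also to the size of the domain, which plays the role of the long-path limit raised in the conclusions of [7].

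Let $\Lambda=(\mathbb Z/L\mathbb Z)^2$, where $L\ge4$ is a power of two, and put $N=L^2$. We regard $\Lambda$ as a grid of spacing $\varepsilon\le1$ on a torus of side $U=\varepsilon L\ge1$. In lattice units the precision operator of the free field with unit mass is $A=\varepsilon^2-\Delta$, with $\Delta$ the nearest-neighbour Laplacian. Let $\tilde\Pi$ be the law of $\varphi:\Lambda\to\mathbb R^d$ with independent $\mathcal N(0,A^{-1})$ components. The target is

$$\frac{d\Pi}{d\tilde\Pi}(\varphi)\propto e^{F_0(\varphi)},\qquad F_0(\varphi)=-\sum_{x\in\Lambda}\Psi_x(\varphi(x)).\tag{1.1}$$

**Assumption 1.1.** *Let $\mathcal K\subset\mathbb R^d\setminus\{0\}$ be finite and symmetric. Let $\beta$ be the least squared length of a non-zero sum of at most three elements of $\mathcal K$, repetitions allowed. For every $x$,*

$$-\Psi_x(y)=\sum_{k\in\mathcal K}c_x(k)e^{ik\cdot y},\qquad c_x(-k)=\overline{c_x(k)},\qquad\sum_k|c_x(k)|\le z\varepsilon^a,\tag{1.2}$$

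*where $z>0$ and*

$$\tfrac12<a<2,\qquad a\ge2-\beta/4\pi .\tag{1.3}$$

The main example is the sine-Gordon model, with $d=1$ and arbitrary phases $\vartheta_x$:

$$-\Psi_x(y)=z\,\varepsilon^{2-\beta/4\pi}\cos(\sqrt\beta\,y-\vartheta_x),\qquad0<\beta<6\pi .\tag{1.4}$$

Here $\varepsilon^2$ is the area of a cell and $\varepsilon^{-\beta/4\pi}$ is the renormalisation factor. For $\vartheta\equiv0$ the model has a non-Gaussian continuum limit, which is singular with respect to the free field when $\beta\ge4\pi$; see [5, 14]. The value $\beta=4\pi$, with a constant phase, gives the bosonic form of two-dimensional quantum electrodynamics [10].

Our main result, Theorem 4.1, is that under Assumption 1.1 there is $z_0>0$, independent of $\varepsilon$ and $U$, such that for $z\le z_0$ one can draw exactly from $\Pi$ at an expected cost $O(N\log^2N)$. An independent, unbiased sample thus costs as much as $O(\log N)$ pCN proposals generated by the fast Fourier transform. For larger $z$ the same holds with a constant depending on $z$ and $U$.

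The closest rigorous results concern local Langevin dynamics. A log-Sobolev inequality, uniform in the mesh, was proved for the sine-Gordon model with $\beta<6\pi$ in [4] and extended to $\beta<8\pi$ in [20]. In lattice units the relaxation time is then of order $\varepsilon^{-2}$, each unit of time involves all $N$ sites, and the output is approximate. Multigrid Monte Carlo [13] is shown in [17] to be mesh independent for Gaussian targets. Coarse-to-fine samplers for interacting fields are studied numerically in [18, 22]. Scale-by-scale stochastic representations of singular fields appear in [2, 5, 14], without bounds on the cost of simulating them. Linear-time perfect samplers for spin systems [1, 12] rely on a bounded correlation length in lattice units, whereas that of $\tilde\Pi$ is $1/\varepsilon$. We know of no earlier exact sampler for a singular interacting field whose cost is near-linear uniformly in both mesh and volume.

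Several of our ingredients are borrowed:

- Decompositions of the free field by Chebyshev polynomials come from [3], and their white-noise form from [21].
- The expansion of the effective potential is that of Brydges and Kennedy [9]. The separate treatment of clusters of two and three charges, which reaches $6\pi$, follows [4, 9].
- The Poisson acceptance test is the one used for diffusions in [6].
- Convergent expansions were used for approximate sampling in [16].

The new step is to turn the whole renormalised expansion into a *bounded* unbiased estimator that looks at one random cluster of bounded expected size. This lets us reveal the field one local block at a time, from coarse to fine, drawing each block from its exact conditional law.

Section 2 describes the rejection step and Section 3 splits the free field into blocks. Section 4 constructs the estimator and the sampler. Section 5 treats bridges and an example from signal processing. Section 6 shows that pCN degenerates and that the exponent $1/2$ in (1.3) is a real threshold. Conclusions are in Section 7. Appendix A lists the Gaussian inequalities we use, and Appendix B contains the proofs.

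Throughout, $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d$, $\mathcal K$ and $a$. We write $|x-y|$ for the maximum-norm distance on $\Lambda$, and $\nabla^i$ for any product of $i$ unit differences. An *operation* is an exact arithmetic operation, a comparison, an evaluation of an elementary function, a memory access, or a uniform or Gaussian draw.

## 2. Rejection Sampling with an Estimated Density

Let $\gamma$ be the standard Gaussian law on $\mathbb R^M$, and suppose we want to sample from the law proportional to $e^{g(\xi)}\gamma(d\xi)$. We cannot evaluate $g$. Given $\xi$, however, we can generate independent copies of a variable $Y$ with

$$\mathbb E\,Y=g(\xi),\qquad|Y|\le S(\xi):=\sum_i\lambda_i|\xi_i|,\tag{2.1}$$

for known $\lambda_i>0$. The following trial is repeated until it succeeds.

a) Draw the $\xi_i$ independently with densities proportional to $\exp\{-t^2/2+\lambda_i|t|\}$. To do so, draw from $\mathcal N(\lambda_i,1)$ until the result is positive, and give it a random sign.

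b) Draw a Poisson number, with mean $2S(\xi)$, of copies of $Y$. Each copy passes, independently, with probability $\frac12+Y/(2S(\xi))$.

c) Accept $\xi$ if every copy passes.

**Lemma 2.1.** *The accepted value has law proportional to $e^g\gamma$. The expected number of trials, and the expected total number of copies of $Y$, are bounded by an increasing function of $\sum_i\lambda_i$ alone.*

**Proof.** See Appendix B. □

The dimension $M$ does not enter. The rest of the construction reduces (1.1) to a sequence of such problems with $\sum\lambda_i$ bounded.

## 3. The Free Field as a Sum of Blocks

We use levels $j=0,\dots,\log_2L$. Level $j$ has length $\ell=2^j$ and amplitude $\alpha_j=(1+2^j\varepsilon)^{-5}$. Put $J=\lfloor\log_2(1/\varepsilon)\rfloor$.

**Proposition 3.1.** *For each level $j$ there is a set $\mathcal Q_j$ of at most 36 real kernels on $\Lambda$, with explicit Fourier transforms, having the following properties.*

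*a) The kernels $\Gamma_j(x,y)=\sum_{q\in\mathcal Q_j}\sum_uq(x-u)q(y-u)$ satisfy $\sum_j\Gamma_j=A^{-1}$.*

*b) Each $q\in\mathcal Q_j$ vanishes for $|x|>24\ell$, and $|\nabla^iq|\le K\alpha_j\ell^{-1-i}$ for $0\le i\le5$.*

*c) For $0\le j\le j'\le J$,*

$$\sum_{i=j}^{j'-1}\Gamma_i(x,x)\ge\frac{\log2}{2\pi}(j'-j)-K .$$

**Proof.** See Appendix B. □

A *block* is a triple $b=(j,q,B)$, where $q\in\mathcal Q_j$ and $B$ is one of the $N/\ell^2$ dyadic squares of side $\ell$. Let $e_\nu$, for $\nu\in\{0,\dots,\ell-1\}^2$, be the orthonormal cosine basis of $B$. Its one-dimensional factors are proportional to $\cos(\pi\nu_i(u_i+\frac12)/\ell)$, with $u_i=0,\dots,\ell-1$. To a vector $\xi_b=(\xi_{b,\nu})$ with entries in $\mathbb R^d$ we associate the field

$$\zeta_b(x)=\sum_\nu\xi_{b,\nu}\sum_{u\in B}q(x-u)e_\nu(u).\tag{3.1}$$

It vanishes at distance greater than $24\ell$ from $B$. If all the $\xi_b$ are independent standard Gaussian vectors, then $\sum_b\zeta_b\sim\tilde\Pi$ by Proposition 3.1 a).

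A block has $d\ell^2$ coordinates, but their influences on the field are summable uniformly in $\ell$.

**Lemma 3.1.** *For every block of level $j$,*

$$\|\zeta_b\|_\infty+\ell\|\nabla\zeta_b\|_\infty\le K\alpha_j\sum_\nu\frac{|\xi_{b,\nu}|_1}{(1+\nu_1)^2(1+\nu_2)^2}.\tag{3.2}$$

**Proof.** See Appendix B. □

Order the blocks by decreasing level, and lexicographically within a level. Give the variables $(\xi_b)$ the joint law with density proportional to $\exp F_0(\sum_b\zeta_b)$ relative to the standard Gaussian law. Then $\sum_b\zeta_b\sim\Pi$.

Let $\varphi$ be the sum of the fields of the blocks preceding $b$. Given those blocks, the law of $\xi_b$ is proportional to

$$e^{F(\varphi+\zeta_b)-F(\varphi)}\gamma(d\xi_b),\qquad F(\varphi):=\log\mathbb E\,e^{F_0(\varphi+\chi)},\tag{3.3}$$

where $\chi$ is the Gaussian field made of the blocks that follow $b$. It remains to estimate the increment of $F$ as in (2.1).

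## 4. The Exact Sampler

We first expand $F$ in clusters, then sample the expansion, and finally assemble the algorithm.

### 4.1. The Cluster Expansion

A *tail* of level $j_*$ consists of all blocks of level less than $j_*$ together with any subset of the blocks of level $j_*$. The blocks following a block $b$ form a tail of the same level as $b$. Fix a tail, define $F$ as in (3.3), and let $\Gamma_j'$ be the covariance kernel of its blocks of level $j$.

We switch this covariance on continuously, from fine to coarse. Let $t_0=0$ and $t_{j+1}-t_j=\min(1,2^{J-j})$. Thus $t_j=j$ for $j\le J+1$, and $t_j<J+2$ always. For $t_j\le s<t_{j+1}$ and $j\le j_*$ put

$$\dot G_s=\frac{\Gamma_j'}{t_{j+1}-t_j},\qquad r_s=48\cdot2^j .$$

Let $G_t=\int_0^t\dot G_s\,ds$, $T=t_{j_*+1}$ and $r_T=48\cdot2^{j_*}$. Then $G_T$ is the covariance of each component of $\chi$.

**Lemma 4.1.** *The kernel $\dot G_s$ is positive semi-definite and vanishes for $|x-y|>r_s$. Moreover,*

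$$|\dot G_s|+2^s|\nabla_x\dot G_s|+4^s|\nabla_x\nabla_y\dot G_s|\le K4^s/r_s^2\le K,\tag{4.1}$$

$$G_t(x,x)-G_s(x,x)\ge\frac{\log2}{2\pi}(t-s)-K,\qquad0\le s\le t\le T.\tag{4.2}$$

**Proof.** See Appendix B. □

A *cluster* $\rho$ of size $n$ is a multiset of $n$ charges $(x_i,k_i)\in\Lambda\times\mathcal K$. It acts on fields by $\rho(\varphi)=\sum_ik_i\cdot\varphi(x_i)$. For a kernel $G$ we write $(\rho,G\rho')=\sum_{i,l}k_i\cdot k_l'\,G(x_i,x_l')$. Define the damping factor

$$H_{s,t}(\rho)=\exp\{-\tfrac12(\rho,(G_t-G_s)\rho)\}\in(0,1].$$

For a single charge $\rho=\{(x,k)\}$ let $M_t(\rho)=c_x(k)H_{0,t}(\rho)$. For larger clusters let

$$M_t(\rho)=-\frac12\int_0^tH_{s,t}(\rho)\sum_{\rho_1\cup\rho_2=\rho}(\rho_1,\dot G_s\rho_2)\,M_s(\rho_1)M_s(\rho_2)\,ds,\tag{4.3}$$

where the sum is over ordered pairs of non-empty clusters and $\cup$ adds multiplicities. The Brydges–Kennedy expansion, justified in Proposition 4.2 below, is

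$$F(\varphi)=\sum_{n\ge1}\sum_{|\rho|=n}M_T(\rho)e^{i\rho(\varphi)}.\tag{4.4}$$

### 4.2. Growing a Random Cluster

Call $\rho$ a *dipole* if it has size 2 or 3 and $\sum_ik_i=0$. In the singular regime the total weight of the dipoles diverges as $\varepsilon\to0$. A short dipole, however, acts weakly on a smooth field. To keep this cancellation, our estimator never separates the charges of a dipole.

For a cluster of size $n$ with a marked charge $i$, define the *handle* $h(\rho,i)$ and the *strength* $\sigma_t(\rho)$ by

$$\begin{aligned}h(\rho,i)&=\rho/n,&\sigma_t(\rho)&=\min(1,2^{-t}\operatorname{diam}\rho)&&\text{if $\rho$ is a dipole},\\h(\rho,i)&=\{(x_i,k_i)\},&\sigma_t(\rho)&=1&&\text{otherwise}.\end{aligned}$$

Handles are regarded as linear functionals. With $\|\zeta\|_t=\|\zeta\|_\infty+2^t\|\nabla\zeta\|_\infty$, we have

$$\sum_ih(\rho,i)=\rho,\qquad|h(\rho,i)(\zeta)|\le K\sigma_t(\rho)\|\zeta\|_t .\tag{4.5}$$

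Let $\eta=(2a-1)/4$. The procedure $\mathrm{Grow}(n,t,x)$ returns a complex weight $w$ and a cluster $\rho$ of size $n$ with a marked charge, its *root*, located at $x$.

For $n=1$, draw $k$ uniformly from $\mathcal K$ and return $\rho=\{(x,k)\}$ with $w=|\mathcal K|M_t(\rho)$. For $n\ge2$, proceed as follows. Whenever a zero weight occurs, return $w=0$ at once.

a) Draw $s<t$ with density $f(s)=\eta n\log2\cdot2^{-\eta n(t-s)}$. If $s<0$, return $w=0$.

b) Draw positive integers $n_1,n_2$ with sum $n$, with probability $p(n_1)$ proportional to $(n_1n_2)^{-2}$.

c) Call $\mathrm{Grow}(n_1,s,x)$ to get $(w_1,\rho_1)$. Choose one of its charges $i$ uniformly, and put $h_1=h(\rho_1,i)$.

d) Draw $y$ uniformly from $V=\{y:|y-x_i|\le5r_s\}$. Call $\mathrm{Grow}(n_2,s,y)$ to get $(w_2,\rho_2)$, and let $h_2$ be the handle at its root.

e) Return $\rho=\rho_1\cup\rho_2$, rooted at the root of $\rho_1$, with weight

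$$w=-\frac{n_1|V|}{f(s)\,p(n_1)}\,(h_1,\dot G_sh_2)\,H_{s,t}(\rho)\,w_1w_2 .\tag{4.6}$$

The effective coupling at time $t$ is $z_t=z(2^t\varepsilon)^a$. Since $t<J+2$, we have $z_t\le16z$.

**Proposition 4.1.** *Let Assumption 1.1 hold. For every tail, every $t\le T$ and every function $u$ of a marked cluster, the output of $\mathrm{Grow}(n,t,x)$ satisfies*

$$\mathbb E[w\,u(\rho,\mathrm{root})]=\sum_{|\rho|=n}M_t(\rho)\sum_{i:\,x_i=x}u(\rho,i).\tag{4.7}$$

*There are constants $K_1,K_2$ such that, with probability one,*

$$|w|\,\sigma_t(\rho)\le\frac{4^{-t}(K_1z_t)^n}{K_2n^2}.\tag{4.8}$$

**Proof.** See Appendix B. □

### 4.3. The Algorithm and its Cost

Let $\varphi,\zeta$ be fields, and let $D$ contain every site within distance $2r_T$ of the support of $\zeta$. Draw $n\ge1$ with probability $2^{-n}$, and draw $x$ uniformly from $D$. Call $\mathrm{Grow}(n,T,x)$ to get $(w,\rho)$, let $h$ be the handle at the root, and put

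$$Y=2^n|D|\operatorname{Re}\Big\{w\,h(\zeta)\,ie^{i\rho(\varphi)}\int_0^1e^{iv\rho(\zeta)}dv\Big\}.\tag{4.9}$$

The integral is elementary.

**Proposition 4.2.** *Let Assumption 1.1 hold and suppose that $K_1z_T\le1/4$. Then (4.4) holds, with absolute convergence. For all $\varphi$ and $\zeta$,*

$$\mathbb E\,Y=F(\varphi+\zeta)-F(\varphi),\qquad|Y|\le K|D|4^{-T}\|\zeta\|_T .\tag{4.10}$$

**Proof.** See Appendix B. □

The bound does not depend on $\varphi$, so no earlier outcome can make a later step expensive. For small $z$ the sampler is as follows.

a) Tabulate the kernels $q$, the $\Gamma_j$ and the partial sums of the $\Gamma_j$ by fast Fourier transforms. Set $\varphi=0$.

b) Visit the blocks once, in order. At block $b$, draw $\xi_b$ from (3.3) by the method of Section 2. Use the estimator (4.9), with the envelope $S$ given by (4.10) and (3.2). Then add $\zeta_b$ to $\varphi$.

c) Return $\varphi$.

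**Theorem 4.1.** *Let Assumption 1.1 hold, with $\varepsilon\le1$ and $U=\varepsilon L\ge1$. There are $z_0>0$ and $K<\infty$, depending only on $d$, $\mathcal K$ and $a$, with the following properties.*

*i) If $z\le z_0$, the algorithm stops almost surely, its output has law exactly $\Pi$, and its expected number of operations is at most $KN\log^2N$.*

*ii) For arbitrary $z$, an exact sample from $\Pi$ can be drawn in an expected number of operations at most $K'N\log^2N$. The constant $K'$ depends also on $z$ and on an upper bound for $U$, but not on $\varepsilon$.*

**Proof.** See Appendix B. □

## 5. Conditioned Fields

### 5.1. Bridges

Read the first coordinate as time, and consider the cylinder $\Lambda^+=\{x:0<x_1<L/2\}$. Fix arbitrary profiles $\varphi^\pm:\mathbb Z/L\mathbb Z\to\mathbb R^d$. Let $\tilde\Pi^{\rm br}$ be the law on $\Lambda^+$ of the free field conditioned on

$$\varphi(0,\cdot)=\varphi^-,\qquad\varphi(L/2,\cdot)=\varphi^+ .$$

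The bridge $\Pi^{\rm br}$ has density proportional to $\exp\{-\sum_{x\in\Lambda^+}\Psi_x(\varphi(x))\}$ with respect to $\tilde\Pi^{\rm br}$. This is the analogue of the target of [7] for a path whose values are spatial profiles.

Let $\delta_x=\min(x_1,\,L/2-x_1,\,1/\varepsilon)$. The variance of the Gaussian bridge at $x$ is $(2\pi)^{-1}\log\delta_x+O(1)$. Renormalising (1.4) with respect to this variance replaces $\varepsilon^{-\beta/4\pi}$ by $\delta_x^{\beta/4\pi}$, up to a bounded factor. We therefore assume

$$\sum_k|c_x(k)|\le z\varepsilon^a(\varepsilon\delta_x)^{2-a},\qquad x\in\Lambda^+.\tag{5.1}$$

**Theorem 5.1.** *Under Assumption 1.1 and (5.1), both parts of Theorem 4.1 hold for $\Pi^{\rm br}$, using a reflected version of the algorithm. The constants may differ from those of Theorem 4.1, but they do not depend on $\varphi^-$ or $\varphi^+$.*

**Proof.** See Appendix B. □

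### 5.2. A Signal Processing Example

Give a scalar image $\varphi$ the prior $\tilde\Pi$. At each pixel, independently, observe a noisy phase $\vartheta_x\in\mathbb R/2\pi\mathbb Z$ with density proportional to $\exp\{\kappa\cos(\vartheta_x-\sqrt\beta\varphi(x))\}$. The posterior in this phase-unwrapping problem has the form (1.1).

If $\kappa\le z_0\varepsilon^a$, with $a$ as in (1.3), Theorem 4.1 gives exact posterior samples at cost $O(N\log^2N)$ for *every* data set. When $\beta>4\pi$ we may take $a<1$. The total signal-to-noise ratio $N\kappa^2$ may then be as large as $z_0^2U^2\varepsilon^{2a-2}$, which diverges as the mesh is refined.

## 6. Two Thresholds

We first show that the preconditioned Random-Walk Metropolis algorithm of [7], that is pCN, degenerates beyond $\beta=4\pi$. Its proposal is

$$\varphi'=\varrho\varphi+\sqrt{1-\varrho^2}\,\chi,\qquad\chi\sim\tilde\Pi,\qquad\varrho=\frac{1-\Delta t/2}{1+\Delta t/2}.$$

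The choice $\varrho=0$ is the Independence Sampler.

**Proposition 6.1.** *Consider (1.4) with $\vartheta\equiv0$ and $4\pi<\beta<6\pi$. There are $z_1,c>0$, depending only on $\beta$, such that for $z\le z_1$ the average acceptance probability in equilibrium is at most*

$$\exp\{-c\,(1-|\varrho|)\,z^2U^2\varepsilon^{2-\beta/2\pi}\}.$$

*Moreover, for fixed $z\in(0,z_1]$, the total variation distance between $\Pi$ and $\tilde\Pi$ tends to one as $\varepsilon\to0$.*

**Proof.** See Appendix B. □

To keep its acceptance rate, pCN must therefore take $1-|\varrho|=O(U^{-2}\varepsilon^{\beta/2\pi-2})$.

The second result explains the condition $a>1/2$, which for (1.4) means $\beta<6\pi$.

**Proposition 6.2.** *Let $d=1$, $U=1$, $\beta>0$ and $-\Psi_x(y)=z\varepsilon^a\cos(\sqrt\beta y-\vartheta_x)$. Consider the Fourier coefficient $X=\varepsilon^2\sum_x\varphi(x)\cos(2\pi x_1/L)$.*

*a) If (1.3) holds and $z\le z_0$, then $\mathbb E_\Pi X^2\le K$ for all $\varepsilon$ and all phases.*

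*b) If $0<a<1/2$ and $z>0$, there are $c=c(\beta,a,z)>0$ and, for each $\varepsilon$, a choice of phases such that $\Pi(X\ge c\,\varepsilon^{2a-1})\to1$ as $\varepsilon\to0$.*

**Proof.** See Appendix B. □

So for $6\pi<\beta<8\pi$ the renormalised model with arbitrary phases need not remain tight. Among the values $\beta<8\pi$ for which it is tight for all phases, Theorem 4.1 can miss only the endpoint $6\pi$.

## 7. Conclusions

For the targets of Assumption 1.1, a limiting density with respect to the reference Gaussian law is not needed for efficient simulation. At small coupling, the cost per site of an exact sample is $O(\log^2N)$, whatever the mesh, the size of the domain or the data. The reason is that each block of the field interacts only weakly with everything finer than itself, although the total interaction may diverge.

The result concerns scaling. We have not optimised the constants or implemented the method, and the value of $z_0$ given by the proof is small. Two cases are left open. One is the homogeneous model with $6\pi\le\beta<8\pi$, where Proposition 6.2 shows that, for $\beta>6\pi$, an estimate like (4.10) cannot hold uniformly in the field. The other is large coupling on large domains.

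## APPENDIX

### A. Three Gaussian Inequalities

These are used only in Section 6. Let $\tilde\Pi=\mathcal N(0,A^{-1})$ on a Euclidean space.

*Hypercontractivity* [19]. Let $\varphi,\chi\sim\tilde\Pi$ be independent and $\varphi'=\varrho\varphi+\sqrt{1-\varrho^2}\chi$. Then for $g\ge0$,

$$\mathbb E[g(\varphi)g(\varphi')]\le\|g\|_{L^{1+|\varrho|}(\tilde\Pi)}^2.$$

*The Brascamp–Lieb inequality* [8]. If a law has density $e^{-W}$ with $\nabla^2W\ge A/2$, then $\operatorname{Var}\langle\varphi,v\rangle\le2\langle v,A^{-1}v\rangle$.

*Talagrand's inequality* [23]. If $\varphi$ has relative entropy $\mathcal H$ with respect to $\tilde\Pi$, it can be coupled with $\tilde\varphi\sim\tilde\Pi$ so that $\mathbb E\langle\varphi-\tilde\varphi,A(\varphi-\tilde\varphi)\rangle\le2\mathcal H$.

### B. Proofs

*Proof of Lemma 2.1:*

The proposal has law proportional to $e^S\gamma$. Given $\xi$, each copy fails with probability $\frac12-g/(2S)$. The number of failures is therefore Poisson with mean $S-g$, and $\xi$ is accepted with probability $e^{g-S}$. This gives the stated law.

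Put $\lambda=\sum\lambda_i$. Under the proposal $\mathbb E|\xi_i|\le1+\lambda_i$, so $\mathbb ES\le\lambda(1+\lambda)$. Since $|g|\le S$, Jensen's inequality shows that a trial succeeds with probability at least $e^{-2\lambda(1+\lambda)}$. A trial uses $2\mathbb ES$ copies on average, and Wald's identity completes the proof. □

*Proof of Proposition 3.1:*

For $p\in(2\pi/L)\mathbb Z^2\cap(-\pi,\pi]^2$, the symbol of $A$ is $\omega=\varepsilon^2+4\sum_i\sin^2(p_i/2)\le9$. With $|p|$ the Euclidean norm,

$$c(\varepsilon^2+|p|^2)\le\omega\le\varepsilon^2+|p|^2 .$$

Define $\theta\in(0,\pi)$ by $\cos\theta=1-\omega/8\ge-1/8$. Both $\theta$ and $\sin\theta$ are comparable to $\sqrt\omega$.

Let $P_\ell=\sin(\ell\theta)/(\ell\sin\theta)$. This is a polynomial of degree $\ell-1$ in $\omega$, and it is an average of numbers $\cos(i\theta)$ with $|i|<\ell$. Hence

$$|P_\ell|\le\min\{1,K/(\ell\sqrt\omega)\},\qquad1-P_\ell^{24}\le K\ell^2\omega .\tag{B.1}$$

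Put $\hat\Gamma_j=(P_\ell^{24}-P_{2\ell}^{24})/\omega$ when $\ell=2^j<L$, and $\hat\Gamma_j=P_L^{24}/\omega$ at the top level. Since $P_1=1$, these symbols sum to $1/\omega$.

We have $P_{2\ell}=P_\ell\cos(\ell\theta)$ and $\sin^2\theta=\omega(1+\cos\theta)/8$. For $\ell<L$ it follows that

$$\hat\Gamma_j=\frac{\ell^2}8(1+\cos\theta)P_\ell^{26}\sum_{r=0}^{11}\cos^{2r}(\ell\theta).$$

In addition,

$$1+\cos\theta=\Big(1-\frac{\varepsilon^2}8\Big)+\frac{|1+e^{ip_1}|^2}8+\frac{|1+e^{ip_2}|^2}8 .$$

Thus $\hat\Gamma_j$ is the sum of $|\hat q|^2$ over the 36 symbols $\hat q=8^{-1/2}\ell\,v\,P_\ell^{13}\cos^r(\ell\theta)$, where $v$ is $(1-\varepsilon^2/8)^{1/2}$ or $(1+e^{ip_i})/\sqrt8$. These define real kernels of range at most $13(\ell-1)+11\ell+1\le24\ell$. At the top level take the single symbol $\hat q=P_L^{12}/\sqrt\omega$, for which the range condition is empty. This proves a).

By (B.1), and because $L\sqrt\omega\ge1$ at the top level,

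$$|\hat q|\le K\ell(1+\ell\sqrt\omega)^{-13}\le K\ell\alpha_j(1+\ell|p|)^{-8}.$$

For $i\le5$ and $\ell\le L$ we obtain

$$|\nabla^iq|\le\frac1N\sum_p|p|^i|\hat q|\le K\alpha_j\ell^{1-i}\,\frac1N\sum_p(1+\ell|p|)^{-3}\le K\alpha_j\ell^{-1-i},$$

which proves b).

For c), put $\ell'=2^{j'}\le1/\varepsilon\le L$. The sum equals $N^{-1}\sum_p(P_\ell^{24}-P_{\ell'}^{24})/\omega$, in which every term is non-negative. Keep only the terms with $1/\ell'\le|p|\le1/\ell$. By (B.1) and $1/\omega\ge|p|^{-2}-\varepsilon^2|p|^{-4}$, each of them is at least

$$|p|^{-2}-K\ell^2-K\ell'^{-2}|p|^{-4}.$$

The grid of momenta has spacing $2\pi/L\le2\pi/\ell'$. Comparison with integrals shows that the first term contributes $(2\pi)^{-1}\log(\ell'/\ell)+O(1)$, and that the other two contribute $O(1)$. □

*Proof of Lemma 3.1:*

In one dimension $|e_\nu|\le\sqrt{2/\ell}$, and $e_\nu$ is an eigenvector of the Neumann second difference on $\{0,\dots,\ell-1\}$. The eigenvalue has modulus $4\sin^2(\pi\nu/2\ell)\ge4\nu^2/\ell^2$. The Neumann second difference of a function $f$ has $\ell^1$ norm at most $\ell\|\nabla^2f\|_\infty+2\|\nabla f\|_\infty$. Summation by parts, or the trivial bound if $\nu=0$, gives

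$$\Big|\sum_uf(u)e_\nu(u)\Big|\le K\ell^{1/2}(1+\nu)^{-2}\max_{i\le2}\ell^i\|\nabla^if\|_\infty .$$

Apply this in both coordinates, to $q(x-\cdot)$ and to $\ell\nabla q(x-\cdot)$. At most five differences of $q$ occur, so Proposition 3.1 b) gives (3.2). □

*Proof of Lemma 4.1:*

The kernel $\Gamma_j'(x,y)$ is a covariance, and it is a sum of at most $K\ell^2$ non-zero products $q(x-u)q(y-u)$. It therefore has range $48\ell$, and

$$|\Gamma_j'|+\ell|\nabla_x\Gamma_j'|+\ell^2|\nabla_x\nabla_y\Gamma_j'|\le K\alpha_j^2 .$$

On the $j$th time interval $2^s\le2\ell$. If $j\le J$ then $2^s\ge\ell$, and (4.1) follows. If $j>J$ then $s\ge J$, and (4.1) follows from $2^{j-J}\alpha_j^2\le K4^{J-j}$.

For $j<\min(j_*,J)$ we have $\Gamma_j'=\Gamma_j$. Those intervals $[j,j+1]$ of this kind that lie inside $[s,t]$ cover it, except for a set of length at most 4. Proposition 3.1 c) now gives (4.2). □

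*Proof of Proposition 4.1:*

*Unbiasedness.* By induction, a cluster of size $n$ with non-zero weight at time $s$ has diameter at most $(n-1)r_s$. This holds both for $M_s$ and for Grow, and also for a cluster formed by a merger at time $s$. The handle of such a cluster is therefore supported within $2r_s$ of the marked charge. Consequently $(h_1,\dot G_sh_2)=0$ unless $y\in V$.

For $n=1$, (4.7) is immediate. For $n\ge2$, insert (4.3) in its right-hand side. The marked charge lies in $\rho_1$ or in $\rho_2$. By symmetry we may place it in $\rho_1$ and drop the factor $1/2$. By (4.5),

$$(\rho_1,\dot G_s\rho_2)=\sum_i\sum_y\sum_{l:\,x_l=y}\big(h(\rho_1,i),\dot G_sh(\rho_2,l)\big),$$

where $i$ runs over the charges of $\rho_1$ and $l$ over those of $\rho_2$. The prefactor in (4.6) is the reciprocal of the sampling density of $(s,n_1,i,y)$. Applying the induction hypothesis to the second call, and then to the first, gives (4.7).

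*The gain for small clusters.* Put $g_n=\min(1,2-a)$ for $n=2,3$, and $g_n=0$ for $n\ge4$. We claim that a cluster of size $n$ formed at time $s$ with non-zero weight satisfies

$$\sigma_t(\rho)H_{s,t}(\rho)\le K2^{-g_n(t-s)}.\tag{B.2}$$

This is trivial if $n\ge4$. It is also trivial if $s\ge J+1$, since then $t-s\le1$. In the remaining case $\operatorname{diam}\rho\le2r_s\le96\cdot2^s$.

If $\rho$ is a dipole, then $\sigma_t(\rho)\le96\cdot2^{s-t}$, which suffices. If not, then $|\sum k_i|^2\ge\beta$ by Assumption 1.1. Move all the charges to the position $x$ of the root. By (4.1), for $v\ge s$,

$$(\rho,\dot G_v\rho)\ge\beta\,\dot G_v(x,x)-K2^{s-v}.$$

Integrating over $v\in[s,t]$, and using (4.2) and (1.3),

$$H_{s,t}(\rho)\le K2^{-\beta(t-s)/4\pi}\le K2^{-(2-a)(t-s)}.\tag{B.3}$$

This proves (B.2).

*The bound on the weights.* The estimate (B.3) also holds for a single charge. For $n=1$ it gives $|w|\le K_04^{-t}z_t$, with a constant $K_0$.

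Let $n\ge2$ and assume (4.8) for smaller sizes. We have $|V|\le Kr_s^2$. Using (4.1) in each of the two variables,

$$|V|\,|(h_1,\dot G_sh_2)|\le K4^s\sigma_s(\rho_1)\sigma_s(\rho_2).$$

Also $\sum_{n_1}(n_1n_2)^{-2}\le14/n^2$, so $1/p(n_1)\le14n_1^2n_2^2/n^2$. Finally, $n_1/f(s)\le K2^{\eta n(t-s)}$. Insert these bounds and (B.2) in (4.6), and use $z_s=2^{-a(t-s)}z_t$. The result is

$$|w|\sigma_t(\rho)\le\frac{K_3}{K_2}\cdot\frac{4^{-t}(K_1z_t)^n}{K_2n^2}\cdot2^{\{2-g_n-(a-\eta)n\}(t-s)},$$

where $K_3$ does not depend on $K_1$, $K_2$ or $n$.

Now $a-\eta=a/2+1/4$, which exceeds both $1/2$ and $a/2$. For $n\ge4$ this gives $(a-\eta)n\ge2$. For $n=2,3$ it gives $(a-\eta)n\ge\max(1,a)=2-g_n$. The last factor is therefore at most one in every case. The induction closes with $K_2=K_3$ and $K_1=K_0K_2$. □

*Proof of Proposition 4.2:*

Let $\chi_t$ have independent $\mathcal N(0,G_t)$ components, and put $Z_t(\tau,\varphi)=\mathbb E\exp\{\tau F_0(\varphi+\chi_t)\}$. This is entire in $\tau$, since $F_0$ is bounded. Near $\tau=0$ write $\log Z_t=\sum_{n\ge1}\tau^nF_{n,t}$. Each $F_{n,t}$ is a multiple of a cumulant, and hence a finite trigonometric sum in $\varphi$.

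The function $Z_t$ solves the heat equation with generator $\mathcal L_t=\frac12\sum_{x,y}\dot G_t(x,y)\,\partial_{\varphi(x)}\cdot\partial_{\varphi(y)}$. Taking logarithms and comparing powers of $\tau$,

$$\partial_tF_{n,t}=\mathcal L_tF_{n,t}+\frac12\sum_{n_1+n_2=n}\sum_{x,y}\dot G_t(x,y)\,\partial_{\varphi(x)}F_{n_1,t}\cdot\partial_{\varphi(y)}F_{n_2,t}.$$

The initial values are $F_{1,0}=F_0$ and $F_{n,0}=0$ for $n\ge2$. Between times $s$ and $t$ the heat flow multiplies $e^{i\rho(\varphi)}$ by $H_{s,t}(\rho)$. Duhamel's formula and (4.3) therefore give

$$F_{n,t}(\varphi)=\sum_{|\rho|=n}M_t(\rho)e^{i\rho(\varphi)}.$$

Suppose there are no dipoles of size $n$, as is the case for $n\ge4$. Apply (4.7) with $u$ of modulus one chosen so that $M_Tu=|M_T|$, and sum over $x$. By (4.8),

$$\sum_{|\rho|=n}|M_T(\rho)|\le\frac{N4^{-T}(K_1z_T)^n}{K_2n^3}.\tag{B.4}$$

So $\sum\tau^nF_{n,T}$ converges for $|\tau|<4$. Its exponential agrees with $Z_T$ near zero, and hence on the whole disc. At $\tau=1$ the sum is real, and (4.4) follows.

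Next, by (4.5),

$$e^{i\rho(\varphi+\zeta)}-e^{i\rho(\varphi)}=\sum_lh(\rho,l)(\zeta)\;ie^{i\rho(\varphi)}\int_0^1e^{iv\rho(\zeta)}dv .$$

If $M_T(\rho)\ne0$, only charges $l$ located in $D$ contribute. The formula for $\mathbb EY$ thus follows from (4.4) and (4.7). The bound on $|Y|$ follows from (4.5), (4.8) and $2K_1z_T\le1$. □

*Proof of Theorem 4.1:*

i) Take $z_0=1/(64K_1)$, so that Proposition 4.2 applies to every tail. For a block of level $j$, let $D$ be the set of sites within $120\ell$ of $B$. Then $|D|\le K4^j$.

If $j\le J$ then $T=j+1$. If $j>J$ then $J+1\le T\le j+1$ and $\alpha_j\le K4^{J-j}$. In both cases $|D|4^{-T}\alpha_j\le K$ and $2^T\le2\ell$. By (4.10) and (3.2),

$$|Y|\le K\sum_\nu\frac{|\xi_{b,\nu}|_1}{(1+\nu_1)^2(1+\nu_2)^2}.$$

This is (2.1), with $\sum\lambda_i\le K$ for every block and every history. By Lemma 2.1 each $\xi_b$ is drawn from its conditional law (3.3), so the output has law $\Pi$. Each block uses, in expectation, at most $K$ trials and $K$ copies of $Y$.

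We now count operations at a block of level $j$.

- A trial draws $d4^j$ variables and computes $\zeta_b$ by one cosine transform and one convolution on $O(4^j)$ sites. Its expected cost is $O((j+1)4^j)$.
- One value of $G_t(x,y)$ or $\dot G_t(x,y)$ costs $O(4^j)$. The complete levels are translation invariant and are read from the tables. The incomplete level $j$ is a sum of $O(4^j)$ products.
- A cluster of size $n$ needs $n-1$ mergers and $O(n^3)$ such values. Since $\sum2^{-n}n^3<\infty$, a copy of $Y$ has expected cost $O(4^j)$.

By Wald's identity a block has expected cost $O((j+1)4^j)$. There are at most $36N4^{-j}$ blocks of level $j$, so the total is $O(N\log^2N)$. The tables take $O(\log N)$ transforms of size $N$, which is of the same order.

ii) Let $J_0$ be the largest integer not exceeding $J$ such that $K_1z(2^{J_0}\varepsilon)^a\le1/4$. Then $2^{J_0}\varepsilon\ge c(z)>0$.

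If $J_0\le0$, then $\varepsilon\ge c(z)$, so $N$ and $\|F_0\|_\infty\le zN$ are bounded in terms of $z$ and $U$. Ordinary rejection sampling from $\tilde\Pi$ suffices.

If $J_0\ge1$, blocks of level below $J_0$ have $T\le J_0$ and are handled as in i). The other blocks number at most $KN4^{-J_0}\le KU^2/c(z)^2$. Draw them jointly, as the first step, with $\zeta$ the sum of their fields. The remaining blocks form a tail with $T=J_0$, and we take $D=\Lambda$. By (4.10) and (3.2), condition (2.1) holds with $\sum\lambda_i\le K(N4^{-J_0})^2$, which is bounded in terms of $z$ and $U$. By Lemma 2.1 this step has expected cost at most $K'N\log N$. □

*Proof of Theorem 5.1:*

The mean of $\tilde\Pi^{\rm br}$ solves $Am=0$ in $\Lambda^+$ with boundary values $\varphi^\pm$. It is found in $O(N\log N)$ operations by sine and Fourier transforms. Subtracting it multiplies each $c_x(k)$ by a number of modulus one, so we may assume that $\varphi^\pm=0$.

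Let $\bar x=(-x_1,x_2)$. By the method of images, if $\varphi\sim\tilde\Pi$ then $(\varphi(x)-\varphi(\bar x))/\sqrt2$ has law $\tilde\Pi^{\rm br}$ on $\Lambda^+$. Apply this map to every $\zeta_b$, set $c_x=0$ outside $\Lambda^+$, and enlarge $D$ by its mirror image. The covariance kernels become

$$\tfrac12\{G(x,y)-G(x,\bar y)-G(\bar x,y)+G(\bar x,\bar y)\}.$$

The bounds (3.2) and (4.1) persist. Clusters of non-zero weight lie in $\Lambda^+$, where $|x-\bar y|\ge|x-y|$, so the range is unchanged for them.

Only (4.2) must be modified. A complete level $j$ has the same diagonal as before if $48\cdot2^j<2\delta_x$, because $|x-\bar x|\ge2\delta_x$. Hence (4.2) holds with $t-s$ replaced by

$$\min(t,\log_2\delta_x)-\min(s,\log_2\delta_x).$$

Define $\mu_t(x)=\{\varepsilon\max(2^t,\delta_x)\}^{2-a}$. It is non-decreasing in $t$ and at most 16. The modified bound gives (B.3), and hence (B.2), with an extra factor $\mu_t(x)/\mu_s(x)\ge1$, where $x$ is the position of the root.

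We prove (4.8) with an extra factor $\mu_t(x)$ on its right-hand side. For $n=1$, condition (5.1) supplies a factor $\mu_0(x)$ and (B.3) supplies $\mu_t(x)/\mu_0(x)$. In the induction step the two calls supply $\mu_s(x)\mu_s(y)\le16\mu_s(x)$, and (B.2) supplies $\mu_t(x)/\mu_s(x)$. The induction therefore closes with larger constants. Since $\mu_t\le16$, the proofs of Proposition 4.2 and Theorem 4.1 apply unchanged. □

*Proof of Proposition 6.1:*

Let $f=d\Pi/d\tilde\Pi$ and $\tau=(1+|\varrho|)/2$. The average acceptance probability is $\mathbb E\min\{f(\varphi),f(\varphi')\}$, with $\varphi\sim\tilde\Pi$. Bound the minimum by the geometric mean, and apply hypercontractivity to $\sqrt f$. This gives the upper bound $(\mathbb Ef^\tau)^{1/\tau}$.

Use the tail consisting of all blocks, for which $T\ge J+1$ and $4^{-T}\le\varepsilon^2$. For $z\le z_0$, the proof of Proposition 4.2 gives

$$\frac1\tau\log\mathbb Ef^\tau=\frac1\tau\log Z_T(\tau,0)-\log Z_T(1,0)=-\sum_{n\ge2}(1-\tau^{n-1})F_{n,T}(0).$$

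Here $\mathcal K=\{\pm\sqrt\beta\}$, so there are no dipoles of size 3. By (B.4) and $1-\tau^{n-1}\le n(1-\tau)$, the terms with $n\ge3$ contribute at most $K(1-\tau)N\varepsilon^2z^3$.

For $n=2$ we have $F_{2,T}(0)=\frac12\operatorname{Var}F_0$. With $C=A^{-1}$,

$$\operatorname{Cov}\big(\cos\sqrt\beta\varphi(x),\cos\sqrt\beta\varphi(y)\big)=e^{-\beta C(0,0)}\{\cosh(\beta C(x,y))-1\}\ge0 .$$

The diagonal terms equal $\frac12(1-e^{-\beta C(0,0)})^2$, and $C(0,0)\ge1/9$. Hence $F_{2,T}(0)\ge cNz^2\varepsilon^{2a}$. Since $a<1$, this term dominates when $z$ is small enough. The bound follows from $N\varepsilon^{2a}=U^2\varepsilon^{2-\beta/2\pi}$.

Taking $\tau=1/2$ shows that the Hellinger affinity $\mathbb E\sqrt f$ tends to zero, which gives the last assertion. □

*Proof of Proposition 6.2:*

Let $f(x)=\cos(2\pi x_1/L)$. It is an eigenvector of $A$, with eigenvalue between $\varepsilon^2$ and $(1+4\pi^2)\varepsilon^2$. Thus $\langle f,Af\rangle\le K$, and it suffices to prove both statements for $X'=\langle\varphi,Af\rangle$.

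a) Use the tail of all blocks. A Gaussian shift gives

$$\mathbb E_\Pi e^{\pm X'}=\exp\{\tfrac12\langle f,Af\rangle+F(\pm f)-F(0)\}.$$

By (4.10) with $D=\Lambda$, the right-hand side is at most $K$.

b) Here constants depend only on $\beta$. Put $\kappa=z\varepsilon^a$, which tends to zero. Pair each site $x$ having $x_1$ even with $x'=x+(1,0)$. Sums below run over these pairs. Let $s_x\in\{\pm1\}$ be the sign of $f(x')-f(x)$, and let $y_x=\varphi(x')-\varphi(x)$. Consider phases with $\vartheta_{x'}=\vartheta_x+s_x\pi/2$.

Average $e^{F_0}$ over independent uniform values of the $\vartheta_x$. The result is $\exp\sum_xg_x(y_x)$, where, with $I_0$ the modified Bessel function,

$$g_x(y)=\log I_0\Big(\kappa\sqrt{2+2s_x\sin(\sqrt\beta y)}\Big)=\frac{\kappa^2}2\{1+s_x\sin(\sqrt\beta y)\}+O(\kappa^4).$$

Since $I_0$ is an analytic function of the square of its argument, the error bound also holds for two derivatives in $y$. The law $\bar\Pi\propto e^{\sum g_x}\tilde\Pi$ is a mixture, over the phases, of the targets $\Pi$.

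For small $\kappa$ we have $|g_x''|\le1/2$. The Brascamp–Lieb inequality then gives $\operatorname{Var}_{\bar\Pi}X'\le2\langle f,Af\rangle\le K$. Integration by parts gives

$$\mathbb E_{\bar\Pi}X'=\sum_x|f(x')-f(x)|\Big\{\frac{\kappa^2\sqrt\beta}2\,\mathbb E_{\bar\Pi}\cos(\sqrt\beta y_x)+O(\kappa^4)\Big\}.$$

Under $\tilde\Pi$ the variance of $y_x$ is at most one, so the mean of the cosine is at least $e^{-\beta/2}$. The relative entropy of $\bar\Pi$ with respect to $\tilde\Pi$ is at most $K\kappa^2N$. By Talagrand's inequality and Cauchy–Schwarz, there is a coupling with $\sum_x\mathbb E|y_x-\tilde y_x|\le K\kappa N$.

We also have $|f(x')-f(x)|\le2\pi\varepsilon$, $\sum_x|f(x')-f(x)|\ge c/\varepsilon$ and $N=\varepsilon^{-2}$. Hence

$$\mathbb E_{\bar\Pi}X'\ge\frac{\kappa^2}\varepsilon(c-K\kappa).$$

Now $\kappa^2/\varepsilon=z^2\varepsilon^{2a-1}\to\infty$, so Chebyshev's inequality gives $\bar\Pi(X'<c\kappa^2/2\varepsilon)\to0$. Since $\bar\Pi$ is a mixture, for each $\varepsilon$ some choice of phases gives this event a probability that is no larger. □
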